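\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\tab}{\hspace{.25in}}
\newcommand{\profit}{\operatorname{profit}}

\begin{document}

\title{A Short Proof of the Speedup Bounds for the Unrooted Repairman Problem with Window Lengths between 1 and 2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the trade-off between profit and speed stated by Frederickson and Wittman for the unrooted traveling repairman problem on undirected graphs, with time window lengths between 1 and 2 and speedup $1 \le s \le 6$. We keep their subroutine for trimmed windows but trim differently, to the forward and backward legs of a single zigzag motion. One trimming rule loses profit only near the ends of a window, and two others recover that loss, for all window lengths at once. The resulting algorithm meets their approximation ratio for every $s$ in this range, improves it for $s<6$, and calls the subroutine a number of times that depends on neither $s$ nor the input. At speedup 5, trimming costs it no profit.
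\end{abstract}

\section{Introduction}

This paper concerns the unrooted traveling repairman problem with time windows. We are given \emph{service requests}, each with a location in an undirected metric graph and a time window $[a,b)$. We assume throughout that $1 \le b-a \le 2$. A \emph{service run} at speed $s$ selects some requests and a service time in the window of each, so that the distance between any two of them is at most $s$ times the difference of their service times. No starting place or time is prescribed. The \emph{profit} of the run is the number of requests selected.

The problem is NP-hard, and it is natural to ask how far extra speed can make up for an imperfect route, as in resource augmentation for scheduling \cite{KP}. Let $R^*$ be an optimal run at speed 1. An algorithm with \emph{speedup} $s$ has approximation ratio $\rho$ if it always finds a run at speed $s$ with profit at least $\profit(R^*)/\rho$.

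Frederickson and Wittman \cite{FW1} approached the problem by \emph{trimming}, which shrinks the windows until any two are identical or disjoint. A trimmed instance can be solved within a factor $\gamma$ in polynomial time $\Gamma(n)$, where $\gamma=1$ on trees and $\gamma=2+\epsilon$ in general. They analyzed speedup for unit windows in \cite{FW2}, and for lengths between 1 and 2 in \cite{FW3}. The main theorem of \cite{FW3} gives the ratios in Table~\ref{table:ratios}. The running time there is $O(\min\{r,m\}\Gamma(n))$, where $r$ is the denominator of $s$ and $m$ is the number of periods. Its proof builds on \cite{FW2} and uses three classes of windows, three types of runs, coverage tables for many ranges of $s$, and a parametric linear program.

\begin{table}[!hbt]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ccc}
\toprule
Row & Approximation ratio divided by $\gamma$ & Range of $s$\\
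\midrule
1 & $219/(26s+26)$ & $[1,2]$\\
2 & $(28s^2+24s+12)/(5s^3+6s^2)$ & $[2,7/3]$\\
3 & $(-4s^3+40s^2-12s+8)/(s^4-2s^3+11s^2)$ & $[7/3,17/7]$\\
4 & $(-68s^3+172s^2+140s+92)/(-11s^4+21s^3+50s^2)$ & $[17/7,5/2]$\\
5 & $(-292s^3+1636s^2-2672s+1472)/(-39s^4+183s^3-180s^2)$ & $[5/2,3]$\\
6 & $(12s^2+8s+16)/(s^3+6s^2)$ & $[3,4]$\\
7 & $(16-s)/(s+4)$ & $[4,5]$\\
8 & $(26-3s)/(14-s)$ & $[5,6]$\\
\bottomrule
\end{tabular}
\caption{The ratios of \cite{FW3}, written with positive denominators.}
\label{table:ratios}
\end{table}

We prove that these ratios can be achieved in $O(\Gamma(n))$ time (Theorem~\ref{theorem:main}). The only result we take from earlier work is the subroutine for trimmed instances. The theorem in \cite{FW3} is phrased for a particular list of trimmings, called SPEEDUPW12. Our simplification comes from replacing that list, so we establish the guarantee for a new algorithm, ZIGZAG, and make no claim about the output of SPEEDUPW12. As the number of its trials grows, the bound for ZIGZAG at $s=1,2,3,4,5$ tends to about $4$, $2.60$, $1.71$, $1.20$, and $1$ times $\gamma$. The corresponding entries of the table are about $4.21$, $2.69$, $1.83$, $1.50$, and $1.22$.

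Two ideas shorten the proof. The first is to fit the periods to the motion. We move back and forth along $R^*$ and make each monotone leg a period, so that the part of $R^*$ visited in a period is simply that period stretched by a factor of $s$. The second is to describe a request by the distances $u$ and $v$ from its service time in $R^*$ to the two ends of its window. Write $x^+=\max\{x,0\}$. Trimming toward the center misses the request with probability at most a multiple of $(1-u)^+ + (1-v)^+$. Trimming toward the start recovers a multiple of $(1-u)^+$, and trimming toward the end recovers a multiple of $(1-v)^+$. In a weighted sum of the three bounds, $u$ and $v$ cancel.

The framework is due to Frederickson and Wittman \cite{FW1,FW2,FW3}. It includes racing along $R^*$, averaging over runs and over shifts of the periods, trimming to a first or last period, and taking a convex combination of trimming schemes. Our zigzag is their type $A$ run with its cycle length left free. Chekuri and Korula \cite{CK} also gave a constant ratio for the unrooted problem with lengths between 1 and 2, without speedup. For arbitrary windows and a prescribed start, Bansal et al.~\cite{BBCM} gave an $O(\log^2 n)$-approximation, and their analysis also distinguishes requests by how close to a deadline they are served. For arbitrary windows and prescribed endpoints, Zhao and Xiao \cite{ZX} recently obtained the ratio $O(\sqrt{\log n/\log\log n})$ and showed that no constant is possible unless $\mathrm{P}=\mathrm{NP}$.

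\section{Trimmed Time Windows}

Fix a family of disjoint time intervals, called \emph{periods}. A \emph{trimmed instance} is obtained by either discarding each request or replacing its window with a period that the window contains. Any run for a trimmed instance is also a run for the original one.

\begin{proposition}[{\cite[Sects.~3 and 4]{FW1}; see also \cite[Sect.~2.2]{CK}}]
\label{prop:repair}
Given a speed and an instance of size $n$ whose windows are pairwise identical or disjoint, an algorithm REPAIR finds in time $\Gamma(n)$ a run with at least $1/\gamma$ of the optimal profit at that speed. On trees, $\gamma=1$ and $\Gamma(n)=O(n^4)$. On metric graphs, using \cite{CKP}, $\gamma=2+\epsilon$ and $\Gamma(n)=n^{O(1/\epsilon^2)}$ for any fixed $\epsilon>0$.
\end{proposition}

The periods in \cite{FW1} have equal lengths, but REPAIR does not use this, and \cite{CK} describes the dynamic program for arbitrary lengths. For each period, pair of endpoints, and count $k$, REPAIR finds a path with at least $k/\gamma$ requests of that period that is no longer than the shortest path with $k$ of them. It joins these paths in time order, keeping the earliest arrival for each endpoint and total profit. The ends of a period are used only to decide when to wait and whether a path finishes in time.

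\section{Zigzag Runs for Analyzing Performance}

A \emph{zigzag} with cycle $T>0$ and phase $\theta$ divides time into alternating \emph{forward legs} and \emph{backward legs}, of respective lengths
\[
\alpha=\frac{s+1}{2s}\,T \qquad\text{and}\qquad \beta=\frac{s-1}{2s}\,T .
\]
Thus $\alpha+\beta=T$ and $s\alpha-s\beta=T$. The forward legs are $[\theta+iT,\,\theta+iT+\alpha)$ for integers $i$. The legs will be our periods.

Let $z$ be the continuous function with slope $s$ on forward legs and slope $-s$ on backward legs that fixes the midpoint of one leg. Between the midpoints of consecutive legs, time advances by $T/2$ and $z$ advances by $(s\alpha-s\beta)/2=T/2$. Hence $z$ fixes every midpoint, and \emph{the image of a leg under $z$ is that leg stretched by a factor of $s$ about its midpoint}. We say that the leg \emph{sweeps} this image.

For a constant $c$, think of $z+c$ as the run that at time $\tau$ is where $R^*$ is at time $z(\tau)+c$. Suppose that windows have been trimmed to legs, and that $R^*$ serves a request at time $t$. We say that $z+c$ \emph{covers} the request if $z(\tau)+c=t$ for some $\tau$ in its trimmed window.

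\begin{lemma}
\label{lemma:race}
For any $c$, a single run at speed $s$ for the trimmed instance serves all requests covered by $z+c$.
\end{lemma}

\begin{proof}
Serve each covered request at its time $\tau$. Two requests that $R^*$ serves at times $t$ and $t'$ are at distance at most $|t-t'|=|z(\tau)-z(\tau')|\le s|\tau-\tau'|$.
\end{proof}

\section{Algorithm with Three Trimming Rules}

A run at speed 5 is also a run at any higher speed, so if $s>5$ we replace $s$ by 5. For $1\le s\le5$, define
\[
\eta=\min\left\{\frac{(s-1)(2s+1)}{8s},\ \frac{s+1}{6}\right\}
\qquad\text{and}\qquad
f=\min\left\{1,\ \frac{2s+1}{6}\right\}.
\]
Note that $0\le\eta\le1$. The algorithm takes a positive integer $N$, the number of phases to try. The \emph{nearest} leg of a given kind is the one whose midpoint is closest to that of the window, with ties going to the later leg.

\begin{center}
\begin{tabular}{l}
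\toprule
\textbf{ZIGZAG}\\
\midrule
For each rule below and each phase $\theta=iT/N$, where $0\le i<N$,\\
\tab trim all windows by the rule and call REPAIR at speed $s$.\\
Return the most profitable of the $3N$ runs.\medskip\\
\tab \emph{CENTRAL:} Define $T$ by $1/T=(s+3)/4-\eta$.\\
\tab\tab Trim a window to the nearest forward leg, if it contains that leg.\\
\tab\tab Otherwise trim it to the nearest backward leg, if it contains that leg.\\
\tab\tab Otherwise discard the request.\\
\tab \emph{EARLY:} Let $T=2s/(3s+1)$. Trim a window to the first forward leg it contains.\\
\tab \emph{LATE:} Let $T=2s/(3s+1)$. Trim a window to the last forward leg it contains.\\
\bottomrule
\end{tabular}
\end{center}

In the next two sections we fix a request that $R^*$ serves at time $t$ in its window $[a,b)$, and write
\[
\ell=b-a,\qquad u=t-a,\qquad v=b-t,\qquad \mu=\min\{u,\,v,\,\ell-1\}.
\]
Since $1\le\ell=u+v\le2$, we have $0\le\mu\le1$ and $\mu=\min\{u,1\}+\min\{v,1\}-1$. Equivalently,
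\begin{equation}
\label{eq:identity}
\mu+(1-u)^+ +(1-v)^+=1 .
\end{equation}
Probabilities refer to a phase that is uniform modulo $T$. We return to the $N$ phases of the algorithm in Sect.~\ref{section:performance}.

\section{Speedup Performance for Central Trimming}

The case $s=5$ shows the benefit of legs of unequal length.

\begin{lemma}
\label{lemma:five}
Under central trimming with $s=5$ and phase $0$, the run $z$ covers every request served by $R^*$.
\end{lemma}

\begin{proof}
Here $\eta=T=1$. The forward leg $[i,i+.6)$ sweeps $[i-1.2,i+1.8)$. A window trimmed to this leg has its midpoint in $[i-.2,i+.8)$ and length at most 2, so it lies in the sweep. A window that contains no forward leg lies in some interval $(i,i+1.6)$. Having length at least 1, it contains the backward leg $[i+.6,i+1)$ and is trimmed to it. That leg sweeps $(i-.2,i+1.8]$, which again includes the window.
\end{proof}

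\begin{lemma}
\label{lemma:central}
Under central trimming with $1\le s\le5$, the run $z$ covers the request with probability at least $\eta+(1-\eta)\mu$.
\end{lemma}

\begin{proof}
By the choice of $T$ and $\eta$, each of the following quantities is at least $\eta T$:
\begin{align}
\frac{T+s\alpha}{2}-1&=\eta T, &
\frac{(s-1)\alpha}{2}&=\frac{(s-1)(2s+2)}{8s}\,T, \label{eq:forward}\\
2-T&=\Bigl(\frac{s+1}{2}-2\eta\Bigr)T, &
1-\alpha+\frac{(s-1)\beta}{2}&=\Bigl(\frac{(s-1)(2s+1)}{4s}-\eta\Bigr)T. \label{eq:backward}
\end{align}
Comparing the two quantities in \eqref{eq:forward} gives $T+\alpha\le2$, so $\beta\le\alpha\le1\le\ell$. We will find phases of total length at least $\min\{T,\,\eta T+\mu\}$ for which the request is covered. This suffices, because $1/T\ge1-\eta$ and $\eta+(1-\eta)\mu\le1$.

Place the origin at the midpoint of the window, so that $|t|\le\ell/2-\mu$. Let $y$ and $y'$ be the midpoints of the nearest forward and backward legs. Each is uniform on $(-T/2,T/2]$, and $|y|+|y'|=T/2$. Put
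\[
Y=\min\{T,\ \ell-\alpha\}\qquad\text{and}\qquad Y'=\min\{T-Y,\ \ell-\beta\}.
\]
The rule picks the forward leg when $|y|<Y/2$ and the backward leg when $|y'|<Y'/2$. The request is therefore covered on the two disjoint intervals of phases
\[
I:\ |y|<Y/2,\ \ |y-t|<s\alpha/2,
\qquad\qquad
I':\ |y'|<Y'/2,\ \ |y'-t|<s\beta/2 .
\]
To measure them, note that intervals of lengths $p$ and $q$ whose midpoints are $|t|$ apart overlap in length at least $\min\{p,\,q,\,(p+q)/2-|t|\}$.

Since $s\alpha\ge T\ge Y$, we get $|I|\ge\min\{Y,K\}$, where $K=(Y+s\alpha)/2-|t|$. For either value of $Y$, \eqref{eq:forward} and $\ell\le2$ give
\[
K\ \ge\ (Y+s\alpha-\ell)/2+\mu\ \ge\ \eta T+\mu .
\]
So $I$ alone suffices unless $\min\{Y,K\}=Y=\ell-\alpha$. In that case we add $I'$. The term $(Y'+s\beta)/2-|t|$ equals $K-Y$ if $Y'=T-Y$, and is at least $(s-1)\beta/2$ if $Y'=\ell-\beta$. Hence $|I'|\ge\min\{T-Y,\ K-Y,\ \ell-\beta,\ (s-1)\beta/2\}$, and
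\[
|I|+|I'|\ \ge\ \min\Bigl\{T,\ \ K,\ \ 2\ell-T,\ \ \ell-\alpha+\frac{(s-1)\beta}{2}\Bigr\}.
\]
By \eqref{eq:backward} and $\ell\ge1+\mu$, the last two terms are also at least $\eta T+\mu$.
\end{proof}

\section{Speedup Performance for Early and Late Trimming}

For these rules $T=2s/(3s+1)$ and $\alpha=(s+1)/(3s+1)$. Thus $T+\alpha=1$, and every window contains the first forward leg that starts in it. Also
\[
1/2\ \le\ T\ \le\ f\ \le\ \min\{1,\,s\alpha\},
\]
because $12s\le(2s+1)(3s+1)\le6s(s+1)$ for $s\ge1$.

\begin{lemma}
\label{lemma:ends}
Let $1\le s\le5$. Under early trimming there is a random choice between two constants $c$, depending only on $s$, for which $z+c$ covers the request with probability at least $(1-u)^+/(2-f)$. The same holds under late trimming with $v$ in place of $u$.
\end{lemma}

\begin{proof}
Place the origin at $a$, so that $t=u$. Early trimming picks a leg whose starting time $x$ is uniform on $[0,T)$. Its sweep has length at least $f$, and by choosing $c$ we can make the sweep begin at $x$ plus any constant. Let the first run begin it at $x-T$ and the second at $x+1-T-f$. The first run then covers the request if $u+T-f<x<u+T$, and the second does so if $u+T-1<x<u+T+f-1$. Intersecting these intervals with $(0,T)$ shows that the two probabilities satisfy
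\[
Tp_1\ge\min\{T,\ f-u\},\qquad Tp_2\ge\min\{T,\ 1-u,\ u+T+f-1\}.
\]
Choose between the runs with weights $2-f-T$ and $T$, whose sum is $2-f$. We must show that
\[
(2-f-T)\,p_1+Tp_2\ \ge\ 1-u\qquad\text{for }0\le u\le1 .
\]
If $u\ge1-T$, the bound on $Tp_2$ already equals $1-u$. On $[0,1-T]$, substituting both bounds into the left side gives a concave function of $u$. Its value at $0$ is $(2-f-T)+(T+f-1)=1$. Its value at $1-T$ is at least $T$, since $f+T\ge1$. It is therefore at least $1-u$ throughout.

Reversing time replaces $z(\tau)$ by $-z(-\tau)$. This preserves forward legs and exchanges early with late and $u$ with $v$, which proves the second statement.
\end{proof}

\section{Performance of ZIGZAG}
\label{section:performance}

We now combine the three rules. For $1\le s\le5$, let
\[
\Lambda=1+2(1-\eta)(2-f)\qquad\text{and}\qquad \phi(s)=\max\{\eta,\ 1/\Lambda\}.
\]

\begin{theorem}
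\label{theorem:phi}
Let all window lengths be between 1 and 2. In $O(N\,\Gamma(n))$ time, ZIGZAG finds a run at speed $s$ with profit at least $(\phi(s)-2/N)\profit(R^*)/\gamma$ if $1\le s\le5$, and at least $\profit(R^*)/\gamma$ if $s\ge5$.
\end{theorem}

\begin{proof}
Choose the central, early, or late rule with weights $1$, $(1-\eta)(2-f)$, and $(1-\eta)(2-f)$, whose sum is $\Lambda$. Then choose a phase and a run as in Lemmas~\ref{lemma:central} and~\ref{lemma:ends}. By \eqref{eq:identity}, each request of $R^*$ is covered with probability at least
\[
\frac{\eta+(1-\eta)\bigl(\mu+(1-u)^+ +(1-v)^+\bigr)}{\Lambda}=\frac1\Lambda .
\]
The central rule alone covers each request with probability at least $\eta$. One of these two distributions therefore achieves $\phi(s)$ for every request.

For each run and request, the phases counted in the two lemmas form at most two disjoint open intervals modulo $T$. An open interval of length $pT$ contains at least $pN-1$ of the phases $iT/N$. Using a uniform choice among these $N$ phases thus lowers our bound by at most $2/N$. By linearity of expectation and Lemma~\ref{lemma:race}, one of the $3N$ trimmed instances has a run with profit at least $(\phi(s)-2/N)\profit(R^*)$. For $s\ge5$, Lemma~\ref{lemma:five} gives one with profit $\profit(R^*)$. Proposition~\ref{prop:repair} completes the proof.
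\end{proof}

It remains to compare $\phi$ with Table~\ref{table:ratios}. We do so by placing a linear function between them.

\begin{lemma}
\label{lemma:lines}
On each of the following closed intervals, $\phi(s)>\psi(s)$, where
\[
\psi(s)=\frac{3(s+1)}{25}\ \text{ on }[1,2],\qquad
\psi(s)=\frac{3s}{16}\ \text{ on }[2,\tfrac52]\text{ and }[3,5],\qquad
\psi(s)=\frac{10s+3}{60}\ \text{ on }[\tfrac52,3].
\]
\end{lemma}

\begin{proof}
The function $\eta=\min\{(2s-1-1/s)/8,\ (s+1)/6\}$ is concave, so it lies above its chords. Its values at $s=1,\frac52,3,5$ are $0,\frac9{20},\frac7{12},1$. The last two give $\eta>3s/16$ on $[3,5]$.

On $[1,\frac52]$ we have $\eta\ge3(s-1)/10$, so $30\Lambda\le30+(13-3s)(11-2s)$. This convex bound takes the values $120,79,63$ at $s=1,2,\frac52$. Bounding it by its chords gives $\Lambda\psi<1$, since
\begin{align*}
30\Lambda\,(s+1)&\le(161-41s)(s+1)\le101^2/41<250 &&\text{on }[1,2],\\
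30\Lambda\, s&\le(143-32s)\,s\le143^2/128<160 &&\text{on }[2,\tfrac52].
\end{align*}

On $[\frac52,3]$ we have $f=1$ and $\eta\ge(16s-13)/60$. This exceeds $\psi$ for $s\ge2.7$. For $s\le2.7$ we use $1800\Lambda\psi\le(103-16s)(10s+3)$, whose right side increases to $1794$ at $s=2.7$.
\end{proof}

\begin{theorem}
\label{theorem:main}
There is an absolute constant $N$ with the following property. For every speedup $1\le s\le6$ and every instance of the unrooted repairman problem with window lengths between 1 and 2, ZIGZAG runs in $O(\Gamma(n))$ time and has approximation ratio at most $\gamma$ times the entry of Table~\ref{table:ratios}. For $s<6$ its ratio is strictly smaller.
\end{theorem}

\begin{proof}
For $5\le s\le6$, Theorem~\ref{theorem:phi} gives the ratio $\gamma$. The entry in row~8 is at least 1, with equality only at $s=6$.

On each of the four closed intervals of Lemma~\ref{lemma:lines}, $\phi-\psi$ is continuous and positive. Fix $N$ so that $2/N$ is less than all four minima. For $s\le5$, Theorem~\ref{theorem:phi} then gives a ratio below $\gamma/\psi(s)$. Write an entry of Table~\ref{table:ratios} as $P/Q$, as printed. Since $Q>0$ on its range, we need only check that $\psi P\ge Q$.

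In row~1 this says that $3\cdot219\ge25\cdot26$. In the rows where $\psi=3s/16$, it follows from these factorizations.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{cll}
\toprule
Row & $3sP-16Q$ & The last factor\\
\midrule
2 & $4s(3-s)^2$ & is a square\\
3 & $4s(3-s)(7s^2-17s+2)$ & increases from $4/9$ at $s=7/3$\\
4 & $4s(3-s)(7s^2-24s+23)$ & has no real root\\
6 & $4s(5s^2-18s+12)$ & increases from $3$ at $s=3$\\
7 & $(8-s)(3s-8)$ & increases from $4$ at $s=4$\\
\bottomrule
\end{tabular}
\end{center}
In row~5, put $w=3-s$, so that $0\le w\le1/2$. Then
\[
(10s+3)P-60Q=48+400w-1796w^2+2456w^3-580w^4\ \ge\ 48+w\,(400-1796w+2166w^2).
\]
This is positive, because $1796^2<4\cdot400\cdot2166$.
\end{proof}

\section{Conclusion}

When the periods are the legs of a zigzag, the coverage of a request is an overlap of intervals, and identity \eqref{eq:identity} handles all window lengths between 1 and 2 together. Three trimming rules and five runs then suffice for the whole range of speedups. We have not tried to make $N$ small, and we do not claim that $\phi$ is the best fraction attainable by trimming. In particular, we leave open whether a speedup below 5 can remove the loss from trimming entirely.

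\end{document}
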